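# MINIMAX RATES AND THE LIMITS OF ADAPTATION IN NONPARAMETRIC REGRESSION MODELS WITH WIDELY ORTHANT DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on an equispaced design with centered widely orthant dependent errors, which have bounded moments of order $p\in(1,2]$ and an arbitrary dominating coefficient $g$. We find the order of the minimax $L^r$ risk, $1\le r\le\infty$, over Besov balls $B^s_{\pi,\infty}$ with $s>1/\pi$, uniformly in $g$. We then determine what else may be unknown when $g$ is unknown, given an upper bound on $s$. The minimax rate can be attained without knowing $g$ for every $r$. It can be attained without knowing $g$ and the smoothness if and only if $r\le p/(p-1)$. It can be attained without knowing $g$ and $p$ if and only if $r=1$, and then the smoothness may be unknown too. In the remaining cases a power of the sample size $n$ is lost. For $p=r=2$ and $g=\exp(n^\varrho)$, $0<\varrho<1$, every linear estimator, including the classical wavelet estimator, misses the minimax rate by a power of $n$.

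**2020 Mathematics Subject Classification:** 62G08, 62C20, 62G35, 60E15.

**Key words and phrases:** nonparametric regression model, widely orthant dependent random variables, minimax rate, adaptive estimation, heavy tails, wavelet estimator.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=f(t_i)+\varepsilon_i,\qquad t_i=(i-1/2)/n,\quad 1\le i\le n,\tag{1.1}$$

where $f$ is an unknown function on $[0,1]$ and the errors have mean zero.

For independent Gaussian errors, the best rates of estimation over Besov balls are known, and multiresolution methods attain them without knowledge of the smoothness; see Donoho et al. [10] and Lepski et al. [14]. This adaptivity is the main reason for using wavelets. Among the extensions to other errors, Brown et al. [4] used local medians for independent heavy-tailed errors, Neumann and Leucht [17] treated time series with polynomial tails, and Yu et al. [20] studied thresholding under negatively super-additive dependence. Li and Neykov [15] found minimax $L^2$ rates for contaminated independent samples with finite variance.

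We are concerned with the following dependence structure, due to Wang et al. [18].

**DEFINITION 1.1.** Random variables $\varepsilon_1,\dots,\varepsilon_n$ are *widely orthant dependent* (WOD) with *dominating coefficient* $g=g(n)\ge1$ if, for all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_i\{\varepsilon_i>x_i\}\Big)\le g\prod_iP(\varepsilon_i>x_i),\qquad P\Big(\bigcap_i\{\varepsilon_i\le x_i\}\Big)\le g\prod_iP(\varepsilon_i\le x_i).$$

The case $g=1$ contains independent and negatively associated variables, and bounded $g$ gives extended negative dependence. Large $g$ allows strong positive dependence.

Work on regression with WOD errors has concentrated on the consistency of linear estimators; see, for instance, Ding and Chen [8] and He [12]. Recently Wang, Wu and Wang [19] proved pointwise consistency of the wavelet estimator of Antoniadis et al. [2] for coefficients as large as $\exp(n^\varrho)$. For polynomial $g$ and more than six moments, they obtained the complete convergence rate $n^{-1/3}\log n$. These results do not tell how accurately $f$ can be estimated. Nor do they tell whether adaptivity survives, which matters because $g$ is rarely known in practice.

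We answer both questions for errors with bounded $p$th moments, $1<p\le2$, and Besov balls with $s>1/\pi$. Put $q=p/(p-1)$. Theorem 2.1 gives the minimax rate in every $L^r$ norm. For $r\le q$ and $\log g\le n$ it equals

$$n^{-s/(qs+1)}+\Big(\frac{\log g}{n}\Big)^{1/q}.$$

Our main result, Theorem 2.3, shows that the possibility of adaptation is decided by the loss.

| Unknown to the estimator | The minimax $L^r$ rate is attainable |
|---|---|
| $g$ | for all $1\le r\le\infty$ |
| $g$ and the smoothness | if and only if $r\le q$ |
| $g$ and $p$, with or without the smoothness | if and only if $r=1$ |

The closest earlier result that we know is due to Liu and Gao [16]. For pointwise density estimation from independent, arbitrarily contaminated data, they showed that one cannot adapt to both the smoothness and the contamination level. Here every error has mean zero and satisfies the moment bound, so the obstruction has to come from the joint law. To our knowledge, neither the rates nor the thresholds $r=q$ and $r=1$ have appeared before.

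Section 2 contains the results and the estimators, Section 3 the lemmas, and Section 4 the proofs of the theorems. Positive constants $C,c$ may change from line to line. They may depend on the fixed parameters $d,s,\pi,p,r,\varrho$, but not on $n$, $g$, $f$ or the law of the errors. We assume that $n$ exceeds a constant of the same kind. We write $a\asymp b$ if $cb\le a\le Cb$. The length of an interval $I$ is $|I|$, the norm of $L^r[0,1]$ is $\|\cdot\|_r$, and $\|f\|_I=\sup_I|f|$.

## 2. MAIN RESULTS AND ESTIMATORS

**2.1. Main results.** Fix an integer $d\ge1$ and $1\le r\le\infty$. We use two assumptions.

$(A_1)$ The errors are WOD with coefficient $g$, $E\varepsilon_i=0$ and $E|\varepsilon_i|^p\le1$, where $1<p\le2$. We put $q=p/(p-1)$.

$(A_2)$ $f\in\mathcal F(s,\pi)$, where $1\le\pi\le\infty$ and $1/\pi<s<d$. This Besov ball consists of the continuous $f$ with $|f|\le1$ whose $d$th differences satisfy $\|\Delta_t^df\|_{L^\pi[0,1-dt]}\le t^s$ for $0<t<1/d$. We put $\nu=s-1/\pi$.

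The errors need not be symmetric or identically distributed. For $\theta=(s,\pi,p)$, let

$$R_n(\hat f;\theta,g)=\sup E\|\hat f-f\|_r,\qquad R_n^*(\theta,g)=\inf_{\hat f}R_n(\hat f;\theta,g),$$

where the supremum is over all functions and error laws satisfying $(A_1)$ and $(A_2)$. We write $R_n^{\rm ind}(\hat f;\theta)$ when it is restricted to independent errors. Define

$$\delta_n=n^{-s/(qs+1)},\qquad \alpha=\min\Big\{\frac1q,\ \frac{\nu+1/r}{q\nu+1}\Big\},\qquad \Phi_n=\ell_n\delta_n+\min\Big\{1,\frac{\log(ng)}n\Big\}^{\alpha}.$$

Here $\ell_n=(\log n)^{s/(qs+1)+1/r}$ if $r=\pi(qs+1)<\infty$, and $\ell_n=1$ otherwise. Note that $\alpha=1/q$ exactly when $r\le q$, and that $\ell_n=1$ in this case.

**THEOREM 2.1.** *Uniformly in $g\ge1$, we have $R_n^*(\theta,g)\asymp\Phi_n$. Moreover, there is an estimator $\hat f^{\theta}$, depending on neither $g$ nor $r$, such that under $(A_1)$ and $(A_2)$,*

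$$E\|\hat f^\theta-f\|_r\le C\Phi_n,\qquad P(\|\hat f^\theta-f\|_r>C\Phi_n)\le n^{-2}.$$

**REMARK 2.1.** The probability bound is summable, so it gives a rate of complete convergence. Take $p=2$ and $f$ in a ball of the Sobolev space $H^v$, $v>1/2$. After rescaling, $(A_2)$ holds with $s=v$, $\pi=2$ and any $d>v$. The rate in the uniform norm is then $(\log(ng)/n)^{(2v-1)/(4v)}$. For $v>3/2$ and polynomial $g$, as in [19, Theorem 2.5], this is faster than $n^{-1/3}$ and needs only two moments. Further moments do not improve $\Phi_n$, because for $p=2$ our lower bound uses errors bounded by one.

The next result needs no smoothness assumption. A *cell* of level $j$ is an interval $I=[k2^{-j},(k+1)2^{-j})\subset[0,1)$ with $n|I|\ge N_0$, where $N_0=N_0(d)\ge1$ is fixed in Section 2.2. A *partition* $T$ is a partition of $[0,1)$ into $\#T$ cells. Put

$$\omega_I(f)=\inf_{\deg P<d}\|f-P\|_I,\qquad B_r(f,T)=\Big(\sum_{I\in T}|I|\,\omega_I(f)^r\Big)^{1/r}.$$

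**THEOREM 2.2.** *There are an estimator $\hat f^{p}$, depending only on $p$ and $d$, and an estimator $\tilde f$, depending only on $d$, such that under $(A_1)$, for every Borel function $f$ with $|f|\le1$,*

$$E\|\hat f^p-f\|_q\le C\min_T\Big\{B_q(f,T)+\Big(\frac{\#T+\log g}n\Big)^{1/q}\Big\},\tag{2.1}$$

$$E\|\tilde f-f\|_1\le C\min_T\Big\{B_1(f,T)+\Big(\frac{\#T+\log(ng)}n\Big)^{1/q}\Big\}.\tag{2.2}$$

**REMARK 2.2.** Isolating a jump of $f$ adds $O(\log n)$ cells to $T$ and $O(1/n)$ to $B_q^q$. Thus finitely many jumps do not change the rates that Theorem 2.2 gives for Hölder functions. This covers the discontinuous function simulated in [19].

Let $\Theta$ be a set of admissible triples $(s,\pi,p)$. We say that *adaptation over $\Theta$ is possible* if there are estimators $\hat f_n$ such that

$$\limsup_{n\to\infty}\ \sup_{g\ge1}\frac{R_n(\hat f_n;\theta,g)}{R_n^*(\theta,g)}<\infty\quad\text{for every }\theta\in\Theta.$$

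**THEOREM 2.3.** (i) *If $\Theta$ has one element, adaptation is possible for every $r$.*

(ii) *Suppose that $p$ is constant on $\Theta$, and that $\Theta$ contains $\theta_1,\theta_2$ with $\nu_1<\nu_2$. Then adaptation is possible if and only if $r\le q$.*

(iii) *Suppose that $\Theta$ contains $\theta_1=(s,\pi,p_1)$ and $\theta_2=(s,\pi,p_2)$ with $p_1<p_2$. Then adaptation is possible if and only if $r=1$.*

*When adaptation fails in* (ii) *or* (iii), *there are $\varrho\in(0,1)$ and $\gamma>0$ such that, for large $n$, every estimator satisfies*

$$\max\Big\{\frac{R_n^{\rm ind}(\hat f;\theta_1)}{R_n^*(\theta_1,1)},\ \frac{R_n(\hat f;\theta_2,e^{n^\varrho})}{R_n^*(\theta_2,e^{n^\varrho})}\Big\}\ge n^\gamma.\tag{2.3}$$

**REMARK 2.3.** These failures are caused by ignorance of $g$. Suppose that $g$ is known and that $\theta_1,\theta_2$ differ only in $s$ or only in $p$, so that the second model is contained in the first. Let $\rho_k$ be the bound $C\Phi_n$ of Theorem 2.1 for $\theta_k$. Use $\hat f^{\theta_2}$ if $\|\hat f^{\theta_1}-\hat f^{\theta_2}\|_r\le\rho_1+\rho_2$, and $\hat f^{\theta_1}$ otherwise. With probability at least $1-2n^{-2}$, the error is at most $\rho_2$ in the smaller model and at most $2\rho_1+\rho_2\le C\rho_1$ in the larger one.

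The last result concerns linear estimators $\sum_iY_iw_i$ with fixed $w_i\in L^2[0,1]$. The wavelet estimator of [2, 19] has this form.

**THEOREM 2.4.** *Let $p=r=2$ and $g=\exp(n^\varrho)$ with $0<\varrho<1$. Every linear estimator satisfies*

$$R_n(\hat f;\theta,g)\ge c\,(n^{1-\varrho}\log n)^{-s/(2s+1)},$$

*whereas $R_n^*(\theta,g)\asymp n^{-s/(2s+1)}+n^{-(1-\varrho)/2}$.*

**2.2. The estimators.** We use polynomials of degree less than $d$ on cells. They form the multiresolution analysis of the Haar wavelet if $d=1$, and of the multiwavelets of Alpert [1] in general.

Put $N_I=n|I|$. Let $P_Iy$ be the least squares polynomial fitted to the values $y_i$ with $t_i\in I$; there are at most $2N_I$ of them. The empirical Gram matrix of the normalized Legendre polynomials on $I$ is the identity plus $O(1/N_I)$. So, if $N_0$ is large enough,

$$P_Iy=\sum_{l=1}^de_{Il}\,\frac1{N_I}\sum_{t_i\in I}v_{Il,i}\,y_i,\qquad |v_{Il,i}|\le1,\quad\|e_{Il}\|_I\le C_0,\tag{2.4}$$

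with polynomials $e_{Il}$ and $C_0=C_0(d)$. We apply $P_I$ to a function through its values at the design points. Since $P_I$ reproduces polynomials,

$$\|f-P_If\|_I\le C_1\omega_I(f),\qquad C_1=1+2dC_0.\tag{2.5}$$

The highest level of a cell is denoted by $J$, so that $2^J\asymp n$.

*Robust local fits.* We combine truncated means by intersecting confidence intervals, following Catoni [5] and Devroye et al. [7]. Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. Fix $I$ and $l$, and omit them from the notation. For $k\in\{1,2,4,\dots\}$ with $k\le N$, let $\mathcal C_k$ be the closed interval with radius $12(k/N)^{1/q}$ and center

$$\frac{M}{N}\sum_{t_i\in I}\psi(v_iY_i/M),\qquad M=(N/k)^{1/p}.$$

Take the least $k_0\in\{1,2,4,\dots\}$ for which $[-2,2]\cap\bigcap_{k_0\le k\le N}\mathcal C_k$ is nonempty, allowing $k_0>N$. Let $\hat\beta_{Il}$ be the midpoint of this set. Put $\hat P_I=\sum_l\hat\beta_{Il}e_{Il}$ and $A=9(24dC_0)^q$.

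*The estimator $\hat f^\theta$.* This is a minimum discrepancy estimator of the type introduced by Nemirovski (see [13]). Put

$$\Xi(F)=\max_T\Big\{\frac nA\sum_{I\in T}|I|\,\|\hat P_I-P_IF\|_I^q-\#T\Big\}.$$

Fix a sequence that is dense in $\mathcal F(s,\pi)$ for the uniform norm. Let $\hat f^\theta$ be its first element with $\Xi\le\inf_{\mathcal F(s,\pi)}\Xi+1$.

*The estimators $\hat f^p$ and $\tilde f$.* We select a dyadic partition, as in Donoho [9], by a rule of Goldenshluger–Lepski type [11]. Given estimators $\hat f_T$, an exponent $a\ge1$ and a penalty $V$, put

$$D(T)=\max_{T'\text{ refines }T}\big\{\|\hat f_T-\hat f_{T'}\|_a^a-2^{a-1}V(\#T')\big\},\qquad \hat T\in\arg\min_T\{D(T)+2^aV(\#T)\}.\tag{2.6}$$

The final estimator is $\psi(\hat f_{\hat T})$.

For $\hat f^p$, take $\hat f_T=\sum_{I\in T}\hat P_I1_I$, $a=q$ and $V(k)=2^{q-1}Ak/n$. Both optimizations in (2.6) are then additive over cells and can be solved by dynamic programming.

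For $\tilde f$, take $\hat f_T=\sum_{I\in T}(P_IY)1_I$, $a=1$ and the data-driven penalty

$$V(k)=\frac{12dC_0}n\inf_{M>0}\{kM+Q(M)\},\qquad Q(M)=\sum_{i=1}^n\min\{|Y_i|,Y_i^2/M\}.\tag{2.7}$$

## 3. SOME LEMMAS

The upper bounds use the WOD property only through the following standard inequality (cf. [18]).

**LEMMA 3.1.** *Assume $(A_1)$. Let each $W_i$ be a bounded monotone function of $\varepsilon_i$, in either direction, with $Ee^{W_i}\le1$. Then $P(\sum_iW_i\ge2y)\le ge^{-y}$.*

*Proof.* By taking limits, the inequalities of Definition 1.1 extend to subfamilies and to open or closed half-lines. Writing $e^{W_i}=\int_0^\infty1\{e^{W_i}>t\}\,dt$, we get $E\prod_{i\in S}e^{W_i}\le g$ whenever the functions indexed by $S$ have the same direction. The Cauchy–Schwarz inequality gives $E\exp(\sum_iW_i/2)\le g$, and Markov's inequality finishes the proof. ∎

Put $H(x)=\min\{|x|,x^2\}$. Considering $x<-1$, $|x|\le1$ and $x>1$ separately, we see that

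$$e^{\psi(x)}\le1+x+H(x),\qquad |x-\psi(x)|\le H(x)\le|x|^p.\tag{3.1}$$

Also, $E|Y_i|^p\le4$ under $(A_1)$ if $|f|\le1$.

Fix a nonzero $C^\infty$ function $0\le\varphi\le1$ supported in $(0,1)$, and let $\varphi_I$ be its affine copy on the cell $I$, with the same height. The next lemma is classical; part (ii) goes back to Birman and Solomyak [3].

**LEMMA 3.2.** (i) *If $f\in\mathcal F(s,\pi)$, the numbers $\omega_I(f)$ at level $j$ have $\ell^\pi$ norm at most $C2^{-j\nu}$.*

(ii) *If $f\in\mathcal F(s,\pi)$, some partition satisfies $B_q(f,T)+(\#T/n)^{1/q}\le C\delta_n$.*

(iii) *There is $c_0\in(0,1/2]$ with the following property. Let $\mathcal S_j$ be sets of cells of level $j$, all the cells being disjoint, and let $0\le h_j(\#\mathcal S_j)^{1/\pi}\le c_02^{-j\nu}$. Then $\sum_jh_j\sum_{I\in\mathcal S_j}\pm\varphi_I\in\mathcal F(s,\pi)$.*

*Proof.* (i) By Jackson's inequality for splines [6, Chapters 7 and 12], there are piecewise polynomials $S_l$ of degree less than $d$ on the dyadic intervals of length $2^{-l}$ with $\|f-S_l\|_\pi\le C2^{-ls}$. Equivalence of norms on polynomials gives

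$$\omega_I(f)\le\sum_{l\ge j}\|S_{l+1}-S_l\|_I\le C\sum_{l\ge j}2^{l/\pi}\|S_{l+1}-S_l\|_{L^\pi(I)}.$$

Take the $\ell^\pi$ norm over $I$ and use $\nu>0$.

(ii) Starting from $[0,1)$, split every cell of level less than $J$ with $\omega_I(f)>\delta_n$. By (i), at most $\min\{2^j,C(2^{-j\nu}/\delta_n)^\pi\}$ cells of level $j$ are split if $\pi<\infty$. If $\pi=\infty$, none is split once $C2^{-js}\le\delta_n$. Hence $\#T\le C\delta_n^{-1/s}=Cn\delta_n^q$. The cells of level less than $J$ contribute at most $\delta_n$ to $B_q$. By (i), those of level $J$ contribute at most $C2^{-J\min\{s,\nu+1/q\}}\le C\delta_n$.

(iii) The $d$th difference of the $j$th summand has $L^\pi$ norm at most $Cc_02^{-js}\min\{1,(2^jt)^d\}$. As $0<s<d$, the sum over $j$ is at most $Cc_0t^s$. ∎

The next lemma controls all the robust fits by one random variable. The price $\log g$ is paid once, however many cells and levels are involved.

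**LEMMA 3.3.** *Assume $(A_1)$ and $|f|\le1$. There is a random variable $\xi\ge0$, with $P(\xi>y)\le dge^{-y}$ for $y\ge0$, such that for all partitions $T$,*

$$\sum_{I\in T}|I|\,\|\hat P_I-P_If\|_I^q\le A(\#T+\xi)/n.$$

*Proof.* Let $\beta_{Il}=N_I^{-1}\sum_{t_i\in I}v_{Il,i}f(t_i)\in[-2,2]$. Let $\kappa_{Il}$ be the largest $k$ with $\beta_{Il}\notin\mathcal C_k$, or zero if there is none. With $k_1=\max\{1,2\kappa_{Il}\}$ we have $k_0\le k_1$. If $k_1\le N_I$, both $\hat\beta_{Il}$ and $\beta_{Il}$ lie in $\mathcal C_{k_1}$. In any case both lie in $[-2,2]$. Thus

$$N_I|\hat\beta_{Il}-\beta_{Il}|^q\le24^q(1+2\kappa_{Il}).$$

By (2.4), the asserted inequality holds with $\xi=\max_{l,T}\big(\sum_{I\in T}\kappa_{Il}-4\,\#T\big)^+$.

To bound the tail of $\xi$, fix $l$, a partition $T$ with $m$ cells, and possible values $k_I$ of $\kappa_{Il}$ with sum $K>0$. Fix also signs $\sigma_I$. For $t_i\in I$ with $k_I>0$, put $M_I=(N_I/k_I)^{1/p}$ and

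$$W_i=\psi(\sigma_Iv_{Il,i}Y_i/M_I)-\sigma_Iv_{Il,i}f(t_i)/M_I-4M_I^{-p}.$$

Put $W_i=0$ for the other $i$. By (3.1), these variables satisfy the assumptions of Lemma 3.1.

If $\kappa_{Il}=k_I>0$, then one of the two signs gives $\sum_{t_i\in I}W_i>12k_I-8k_I=4k_I$. Hence

$$P(\kappa_{Il}=k_I\text{ for all }I\in T)\le2^mge^{-2K}.$$

There are at most $4^m$ partitions with $m$ cells, and at most $2^{K+m}$ vectors $(k_I)$ with sum $K$. Therefore

$$P(\xi>y)\le dg\sum_{m\ge1}16^m\sum_{K>4m+y}e^{-K}\le2dge^{-y}\sum_{m\ge1}(16e^{-4})^m\le dge^{-y}.\qquad∎$$

In $L^1$, the noise in the ordinary least squares fits has an observable bound that involves neither $p$ nor $g$, up to a remainder of the minimax order.

**LEMMA 3.4.** *Assume $(A_1)$ and $|f|\le1$, and let $V$ be given by (2.7). Then $EV(k)\le C(k/n)^{1/q}$. There is a random variable $\zeta\ge0$, with $E\zeta\le C(\log(ng)/n)^{1/q}$, such that for all $T$,*

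$$\Big\|\sum_{I\in T}(P_I\varepsilon)1_I\Big\|_1\le V(\#T)+\zeta.$$

*Proof.* We have $Q(M)=M\sum_iH(Y_i/M)$, so $EQ(M)\le4nM^{1-p}$. Taking $M=(n/k)^{1/p}$ proves the first claim.

If $\#T=k$, then by (2.4) the norm in question is at most $dC_0n^{-1}\max_{v\in\mathcal V_k}\sum_iv_i\varepsilon_i$. Here $\mathcal V_k\subset[-1,1]^n$ consists of the vectors with entries $\sigma_Iv_{Il,i}$, $t_i\in I$, for all $l$, all partitions with $k$ cells and all signs. It has at most $d8^k$ elements.

Put $L=\log(ng)$, $M_0=(n/L)^{1/p}$ and $X_i=M_0\psi(Y_i/M_0)$. Let $\bar Q(M)=M\sum_iH(X_i/M)\le Q(M)$. By (3.1),

$$\sum_iv_i\varepsilon_i\le\sum_iv_i(X_i-EX_i)+Q(M_0)+EQ(M_0).\tag{3.2}$$

Let $M$ belong to the grid $\{2^{-j}M_0:0\le j\le\lceil\log_2n\rceil\}$, and let $y\ge0$. For $v\in\mathcal V_k$, put $x_i=v_iX_i/M$. By (3.1) and Lemma 3.1, except with probability $ge^{-3k-y}$,

$$\sum_i\{\psi(x_i)-Ex_i-EH(x_i)\}\le6k+2y.\tag{3.3}$$

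Next, $U_i=MH(X_i^+/M)/M_0$ is monotone in $\varepsilon_i$ and lies in $[0,1]$, so $Ee^{-U_i}\le e^{-EU_i/2}$. Apply Lemma 3.1 to $EU_i/2-U_i$, and do the same with $X_i^-$. Except with probability $2ge^{-y}$, we obtain

$$E\bar Q(M)\le2\bar Q(M)+8M_0y.\tag{3.4}$$

Let $\xi'$ be the least $y\ge0$ for which (3.3) and (3.4) hold for all $k$, $v$ and grid points $M$. Then $P(\xi'>y)\le Cnge^{-y}$, so $E\xi'\le CL$. Using $x_i\le\psi(x_i)+H(x_i)$, we get on the grid

$$\sum_iv_i(X_i-EX_i)\le6kM+2M_0\xi'+\bar Q(M)+E\bar Q(M)\le6kM+3Q(M)+10M_0\xi'.$$

For an arbitrary $M\le M_0$, use the least grid point $M'\ge M$. It satisfies $Q(M')\le Q(M)$ and $kM'\le2kM+M_0$, because $k\le n$. For $M>M_0$, use the grid point $M_0$. With (3.2) this gives, for all $M>0$,

$$\sum_iv_i\varepsilon_i\le12\{kM+Q(M)\}+4Q(M_0)+EQ(M_0)+10M_0(\xi'+1).$$

Let $\zeta$ be $dC_0/n$ times the sum of the last three terms. Its mean is as claimed, since $M_0L=nM_0^{1-p}=n(L/n)^{1/q}$. ∎

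The following two lemmas are deterministic.

**LEMMA 3.5.** *Let $V\ge0$ be nondecreasing and subadditive, let $b(T)\ge0$ be nonincreasing under refinement, and let $\zeta\ge0$. Suppose that $\|\hat f_T-f\|_a^a\le b(T)+V(\#T)+\zeta$ for all $T$. Then the rule (2.6) satisfies*

$$\|\hat f_{\hat T}-f\|_a^a\le5\cdot4^{a-1}\min_T\{b(T)+V(\#T)+\zeta\}.$$

*Proof.* Put $K=2^{a-1}$. The triangle inequality gives $D(T)\le K\{2b(T)+V(\#T)+2\zeta\}$. The coarsest common refinement $T'$ of $T$ and $\hat T$ has $\#T'\le\#T+\#\hat T$. Passing through $\hat f_{T'}$, we find

$$\begin{aligned}K^{-1}\|\hat f_{\hat T}-f\|_a^a&\le D(\hat T)+(K+1)V(\#T')+b(T)+\zeta\\&\le D(\hat T)+2KV(\#\hat T)+2KV(\#T)+b(T)+\zeta\\&\le D(T)+4KV(\#T)+b(T)+\zeta.\end{aligned}$$

Insert the bound on $D(T)$. ∎

**LEMMA 3.6.** *Let $F\in\mathcal F(s,\pi)$ and $z\ge\log n$. Suppose that $\sum_{I\in T}|I|\,\|P_IF\|_I^q\le A(\#T+z)/n$ for all $T$. Then $\|F\|_r\le C(\ell_n\delta_n+\lambda^\alpha)$, where $\lambda=\min\{1,z/n\}$.*

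*Proof.* We may assume that $z<n$. For $r\le q$, use (2.5) and the partition of Lemma 3.2(ii) to bound $\|F\|_q$.

Let $r>q$. Any $k\ge1$ cells of level $j$ belong to a partition with at most

$$1+\sum_{i<j}\min\{2^i,k\}\le Ck\log(e2^j/k)\tag{3.5}$$

cells. The case $k=1$, (2.5) and Lemma 3.2(i) give $\|F\|_\infty\le C(2^j\lambda)^{1/q}+C2^{-j\nu}$. With $2^j\asymp\lambda^{-1/(q\nu+1)}$ we obtain

$$\|F\|_\infty\le G:=C\lambda^{\nu/(q\nu+1)},$$

which settles the case $r=\infty$.

Let $r<\infty$, $0<\eta\le1$ and $j\le J$. The set $\{|F|>(1+C_1)\eta\}$ is covered, up to a null set, by the cells of level $j$ with $\omega_I(F)>\eta$ or $\|P_IF\|_I>\eta$. The cells of the first kind have total length at most $C(2^{-js}/\eta)^{\pi'}$, where $\pi'=\pi$ if $\pi<\infty$ and $\pi'=r$ otherwise. By (3.5), the total length $u$ of those of the second kind is zero or satisfies

$$u\eta^q\le C2^jn^{-1}u\log(e/u)+C\lambda.$$

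Hence $u\le C\lambda\eta^{-q}+e\exp(-cn\eta^q2^{-j})$.

Write $\eta=\delta_nx$ with $1\le x\le1/\delta_n$. Let $2^j$ be the largest power of two not exceeding $c'n\eta^q/\log(ex)$. If $c'$ is small, then $0\le j\le J$ and the exponential term is at most $Cx^{-r-1}$. As $(n\delta_n^q)^{-s}=\delta_n$, we also have $2^{-js}/\eta\le Cx^{-qs-1}\log^s(ex)$. Integrating the distribution function of $|F|$ gives

$$\|F\|_r^r\le C\delta_n^r+C\lambda G^{r-q}+C\delta_n^r\int_1^{\max\{1,G/\delta_n\}}x^{r-1-\pi'(qs+1)}\log^{s\pi'}(ex)\,dx.$$

Here $\lambda G^{r-q}\le C\lambda^{r\alpha}$. If $r<\pi'(qs+1)$, the integral is bounded. If $r=\pi(qs+1)$, it is at most $C(\log n)^{s\pi+1}=C\ell_n^r$. If $r>\pi(qs+1)$, the last term is at most

$$CG^{r-\pi(qs+1)}(\log n/n)^{s\pi}\le CG^{r-\pi(qs+1)}\lambda^{s\pi}\le C\lambda^{(r\nu+1)/(q\nu+1)}=C\lambda^{r\alpha}.\qquad∎$$

We turn to the lower bounds. Part (i) of the next lemma is a standard testing argument. Part (ii) shows that centered WOD errors can imitate a signal.

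**LEMMA 3.7.** (i) *Consider disjoint cells divided into groups. Let group $k$ consist of $m_k\ge2$ cells of length $u_k$, and let $0<h_k\le1/2$ satisfy $4nu_k(2h_k)^q\le\log m_k$. Suppose that $\sum_kh_k\varphi_{I_k}\in\mathcal F(s,\pi)$ for every choice of one cell $I_k$ from each group. Then every estimator satisfies*

$$R_n^{\rm ind}(\hat f;\theta)\ge c\,\|(h_ku_k^{1/r})_k\|_{\ell^r}.$$

(ii) *Let $g\ge2$, $0<h\le1/2$ and $2n|I|(2h)^q\le\log g$. There are two laws of the data satisfying $(A_1)$, a law $\mathbb P$ with $f=h\varphi_I$ and independent errors and a law $\mathbb Q$ with $f=0$, such that every estimator satisfies*

$$E_{\mathbb P}\|\hat f-h\varphi_I\|_r+E_{\mathbb Q}\|\hat f\|_r\ge\tfrac3{16}\|h\varphi_I\|_r.$$

*Proof.* On a cell with height parameter $h$, put $\tau=(2h)^q$ and $M=h/\tau$ if $p<2$. If $p=2$, put $\tau=1$ and $M=1/2$. Under $\mathbb P_f$, let the observations be independent, zero outside the given cells, and on these cells let

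$$\mathbb P_f(Y_i=\pm M)=\tfrac12\{\tau\pm f(t_i)/M\},\qquad \mathbb P_f(Y_i=0)=1-\tau.$$

Then $EY_i=f(t_i)$ and $E|Y_i|^p=2^{-p}$, so $(A_1)$ holds. Adding the bump $h\varphi_I$ has likelihood ratio

$$\Lambda=\prod_{t_i\in I}\Big(1+\frac{h\varphi_I(t_i)}{M\tau}\operatorname{sgn}Y_i\Big),\qquad E_0\Lambda^2\le\exp\{2n|I|(2h)^q\}.$$

(i) Choose the cells $I_k$ independently and uniformly, and condition on all the choices except the $k$th. Let $\mathbb P'$ be the law with no bump in group $k$. Suppose that a rule selects the cell $I$ on the event $A_I$. By the Cauchy–Schwarz inequality, it is correct with probability at most

$$m_k^{-1}\sum_I\{m_k^{1/2}\,\mathbb P'(A_I)\}^{1/2}\le m_k^{-1/4}\le2^{-1/4}.$$

Apply this to the rule that selects the bump nearest to $\hat f$ in the $L^r$ norm on the group. When it errs, the error of $\hat f$ on the group is at least $ch_ku_k^{1/r}$. This proves the claim for $r=\infty$. For $r<\infty$, let $X\in[0,1]$ be the proportion of groups with a wrong selection, weighted by $h_k^ru_k$. The claim follows from $EX^{1/r}\ge EX\ge1-2^{-1/4}$.

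(ii) Take $\mathbb P=\mathbb P_{h\varphi_I}$. Put $w=\min\{\Lambda,g\}$ and $\bar w=E_0(w\mid|Y_1|,\dots,|Y_n|)\le1$. Define

$$\frac{d\mathbb Q}{d\mathbb P_0}(y)=1+\frac{w(y)+w(-y)}4-\frac{\bar w(y)}2.$$

This function lies between $w/4$ and $1+g/2\le g$. It is even, and its conditional mean given the absolute values is one. So $\mathbb Q$ is a probability law with exactly the marginals of $\mathbb P_0$, and $\mathbb Q\le g\mathbb P_0$. Hence it satisfies $(A_1)$.

Both $\mathbb P$ and $\mathbb Q$ dominate the measure $(w/4)\mathbb P_0$. Since $w\ge\Lambda-\Lambda^2/(4g)$ and $E_0\Lambda^2\le g$, this measure has mass at least $3/16$. Integrate the triangle inequality against it. ∎

The last lemma shows that a cluster of outliers at a random place is WOD.

**LEMMA 3.8.** *Let $Z^1,\dots,Z^m$ be random vectors in $\{0,1\}^n$, supported on disjoint sets of coordinates, each with at most $K$ ones. Suppose that for all $j$ and $S$,*

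$$P(Z_i^j=1\text{ for all }i\in S)\le\prod_{i\in S}2P(Z_i^j=1).$$

*Let $U$ be a uniform index and $\sigma$ a uniform sign, independent of each other and of the vectors. For $M>0$, the vector $Y=\sigma MZ^U$ is centered and WOD with coefficient $(8m)^K$.*

*Proof.* Put $a_i=P(Y_i=M)=P(Y_i=-M)\le1/2$. Then $\sum_ia_i\le K/2$. A nonempty upper orthant event requires $Y_i=M$ on a set $S$ and $Y_i\ge0$ on a disjoint set $S'$. Since $1-a_i\ge4^{-a_i}$, the product of its marginal probabilities is at least $2^{-K}\prod_{i\in S}a_i$.

The event has probability zero unless $S$ lies in one support and $\#S\le K$. In that case its probability is at most $\prod_{i\in S}4ma_i$. The ratio is therefore at most $(8m)^K$. Lower orthants follow by symmetry. ∎

## 4. PROOFS OF THE RESULTS

**4.1. Proof of Theorem 2.1.** By Lemma 3.3, $\Xi(f)\le\xi$, and so $\Xi(\hat f^\theta)\le\xi+1$. By convexity, $F=(\hat f^\theta-f)/2$ satisfies the assumptions of Lemma 3.6 with $z=\xi+1+\log n$. We have $E\xi\le1+\log(dg)$ and $P(\xi>\log(dgn^2))\le n^{-2}$. Together with Jensen's inequality, these facts give both upper bounds.

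For the lower bound we use four constructions. In each, membership in $\mathcal F(s,\pi)$ follows from Lemma 3.2(iii) if the constant $c$ in the height is small.

*Dense signals.* Take $2^j\asymp n^{1/(qs+1)}$ and $h=c2^{-js}$, and group the cells of level $j$ in pairs. Lemma 3.7(i) gives $R_n^*\ge c\delta_n$.

*Sparse signals.* Take $2^j\asymp(n/\log n)^{1/(q\nu+1)}$ and $h=c2^{-j\nu}$, and put all the cells of level $j$ in one group. For $r>q$, Lemma 3.7(i) gives $R_n^*\ge c(\log n/n)^\alpha$. For $r\le q$ this inequality follows from the dense case.

*The boundary $r=\pi(qs+1)<\infty$.* Fix $1/(qs+1)<a_1<a_2<1/(q\nu+1)$. For each $j$ with $n^{a_1}\le2^j\le n^{a_2}$, put

$$h_j=c(2^j\log n/n)^{1/q},\qquad G_j=\lfloor(c_02^{-j\nu}/h_j)^\pi\rfloor.$$

For large $n$ we have $G_j\ge1$ and $G_j2^{-j}\le n^{-2a}$, with $a>0$ independent of $c$. At level $j$ use $G_j$ groups of $\lceil n^a\rceil$ cells. Their total length over all these levels is less than one. They can therefore be placed disjointly, in decreasing order of length. Lemma 3.7(i) applies if $c$ is small. Each level contributes $G_j2^{-j}h_j^r\asymp(\log n/n)^{s\pi}$, and the number of levels is of order $\log n$. Hence $R_n^*\ge c\ell_n\delta_n$.

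*Dependence.* The preceding bounds suffice if $g<n$. Let $g\ge n$ and $\lambda=\min\{1,\log g/n\}$. If $r\le q$, take $I=[0,1)$ and $h=c\lambda^{1/q}$. If $r>q$, take $|I|\asymp\lambda^{1/(q\nu+1)}$ and $h=c|I|^\nu$. In both cases $\|h\varphi_I\|_r\asymp\lambda^\alpha$. By Lemma 3.7(ii), there is a law $\mathbb Q$ satisfying $(A_1)$ with $f=0$ such that every estimator obeys

$$R_n^{\rm ind}(\hat f;\theta)+E_{\mathbb Q}\|\hat f\|_r\ge c\lambda^\alpha.\tag{4.1}$$

Since $\log(ng)\le2\log g$, this completes the proof. ∎

**4.2. Proof of Theorem 2.2.** The quantity $B_a(f,T)$ does not increase under refinement, and applying $\psi$ does not increase the error. By (2.5) and Lemma 3.3, the robust fits satisfy

$$\|\hat f_T-f\|_q^q\le2^{q-1}\{C_1^qB_q(f,T)^q+A\,\#T/n+A\xi/n\}.$$

Lemma 3.5 with $a=q$, Jensen's inequality and $E\xi\le1+\log(dg)$ give (2.1).

By (2.5) and Lemma 3.4, the least squares fits satisfy

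$$\|\hat f_T-f\|_1\le C_1B_1(f,T)+V(\#T)+\zeta.$$

The penalty (2.7) is nonnegative, nondecreasing and concave on $[0,\infty)$, hence subadditive. Apply Lemma 3.5 with $a=1$, and take expectations for a fixed $T$. This gives (2.2). ∎

**4.3. Proof of Theorem 2.3.** Part (i) is contained in Theorem 2.1.

For the positive statements in (ii) and (iii), combine Theorem 2.2 with Lemma 3.2(ii), the inequality $B_1\le B_q$, and the fact that the error is at most $2$. It follows that $\hat f^p$ has risk at most $C\Phi_n$ for all $s,\pi,g$ if $r\le q$. Likewise, $\tilde f$ has risk at most $C\Phi_n$ for all $s,\pi,p,g$ if $r=1$.

It remains to prove (2.3). Let $q_k$ and $\alpha_k$ correspond to $\theta_k$. Put $g=\exp(n^\varrho)$ and $\lambda=n^{\varrho-1}$. By Theorem 2.1, we can fix $\varrho<1$ so close to $1$ that both denominators in (2.3) are at most $C\lambda^{\alpha_2}$. So it suffices to show that the sum of the numerators is at least $c\lambda^\beta$ for some $\beta<\alpha_2$.

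*Case* (ii), $r>q$. The function $\nu\mapsto(\nu+1/r)/(q\nu+1)$ is strictly increasing, so $\alpha_1<\alpha_2$. Apply (4.1) with $\theta=\theta_1$. The law $\mathbb Q$ belongs to the second model, because its regression function is zero. Thus we can take $\beta=\alpha_1$.

*Case* (iii), $r>1$. Here $q_1>q_2$. We first find $x\in(0,1)$ and $y$ with

$$\max\Big\{\nu x,\ \frac{1-x}{q_1},\ \frac1{q_2}-x\Big\}<y<\alpha_2-\frac xr.\tag{4.2}$$

If $r\le q_2$, then $\alpha_2=1/q_2$. For small $x>0$ the maximum is its third entry, and $y$ exists because $r>1$. If $r>q_2$, put $x_0=1/(q_2\nu+1)$. Then $\nu x_0=(1-x_0)/q_2$ strictly exceeds the other two entries at $x_0$, and $\alpha_2=(\nu+1/r)x_0$. So any $x$ slightly smaller than $x_0$ will do.

Put $\mu=\lambda/\log^2n$, take a dyadic length $u\asymp\mu^x$, and let

$$h=\mu^y,\qquad\tau=\mu/u,\qquad M=h/\tau,\qquad K=\lceil4n\mu\rceil.$$

For a cell $I$ of length $u$, let $X_i^I$ be independent Bernoulli variables with means $\tau\varphi_I(t_i)$. For a sign $\sigma$, let $\mathbb P_{I,\sigma}$ be the law of $\sigma MX^I$. Its regression function is $\sigma h\varphi_I$, which lies in $\mathcal F(s,\pi)$ because $y>\nu x$. Its errors are independent, and their $L^{p_1}$ norms are at most $2h\tau^{-1/q_1}$, which tends to zero by (4.2). Thus $\mathbb P_{I,\sigma}$ belongs to the first model.

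Let $Z^I=X^I$ if $X^I$ has at most $K$ ones, and $Z^I=0$ otherwise. The expected number of ones in $X^I$ is at most $2n\mu\le K/2$. By Markov's inequality and independence, $P(Z_i^I=1)\ge P(X_i^I=1)/2$. Hence Lemma 3.8 applies with $m=1/u$. The resulting law $\mathbb Q$ is centered, and it is WOD with coefficient $(8/u)^K\le g$ for large $n$.

Averaging over the position of the cluster improves the moments. Under $\mathbb Q$, the $L^{p_2}$ norm of each $Y_i$ is at most

$$M(u\tau)^{1/p_2}=hu\mu^{-1/q_2},$$

which tends to zero by (4.2). Thus $\mathbb Q$ belongs to the second model, with $f=0$.

Let $\Omega$ be the event that at most $K$ observations are nonzero. It has probability at least $1/2$ under each $\mathbb P_{I,\sigma}$, and $\mathbb Q$ dominates the average of the restrictions of these laws to $\Omega$. Integrating the triangle inequality over $\Omega$, we obtain

$$\max_{I,\sigma}E_{\mathbb P_{I,\sigma}}\|\hat f-\sigma h\varphi_I\|_r+E_{\mathbb Q}\|\hat f\|_r\ge\tfrac12hu^{1/r}\|\varphi\|_r\ge c\mu^{y+x/r}.$$

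By (4.2), we can take any $\beta$ strictly between $y+x/r$ and $\alpha_2$. ∎

**4.4. Proof of Theorem 2.4.** The order of $R_n^*$ follows from Theorem 2.1. Let $\hat f=\mathcal LY$ be linear, with maximal risk $R$. Put $\mu=cn^{\varrho-1}/\log n$, take a dyadic length $u\asymp\mu^{1/(2s+1)}$, and let $\tau=\mu/u$ and $M=\mu^{-1/2}$. The sums below run over the $1/u$ cells of length $u$.

Consider zero errors and the functions $c_0u^s\sum_I\pm\varphi_I\in\mathcal F(s,\pi)$. Averaging the squared error over the signs gives $R^2\ge c_0^2u^{2s}\sum_I\|\mathcal L\varphi_I-\varphi_I\|_2^2$. Therefore

$$u\sum_I\|\mathcal L\varphi_I-\varphi_I\|_2\le CRu^{1/2-s}.\tag{4.3}$$

Next, divide the design points of each cell into at most $K=\lceil4n\mu\rceil$ blocks of at most $1/\tau$ points. Independently in each block, select at most one point, taking $t_i$ with probability $\tau\varphi_I(t_i)$. The indicator vectors $Z^I$ of the selected points satisfy the assumptions of Lemma 3.8.

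The resulting vector $Y$ has $EY_i^2\le u\tau M^2=1$. Its dominating coefficient $(8/u)^K$ is at most $g$ if the constant in $\mu$ is small. So it is admissible data for $f=0$. Jensen's inequality, applied conditionally on the cell and the sign, gives

$$R\ge E\|\mathcal LY\|_2\ge M\tau\,u\sum_I\|\mathcal L\varphi_I\|_2.\tag{4.4}$$

Since $M\tau=\mu^{1/2}/u$, (4.3) and (4.4) imply

$$u^{1/2}\|\varphi\|_2=u\sum_I\|\varphi_I\|_2\le CR\,(u^{1/2-s}+u\mu^{-1/2}).$$

Hence $R\ge c\min\{u^s,(\mu/u)^{1/2}\}\ge c\mu^{s/(2s+1)}$. ∎
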